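# Relaxation Strength of Reduced Non-anticipativity Constraints in Multistage Stochastic Programming under Endogenous and Exogenous Uncertainties

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage stochastic programs with endogenous uncertainty are usually solved after deleting the non-anticipativity constraints (NACs) that are redundant for integer solutions. We ask what this does to the linear programming (LP) relaxation. For the reduced big-M model of Apap and Grossmann, with $T$ periods and $n$ immediately resolved sources of $M$ realizations each, we determine exactly the factor by which a deleted NAC can be violated. It grows exponentially in $T$ and equals 3,224 for $n=2$, $M=3$, $T=8$. The loss in the LP bound can approach this factor on instances whose unreduced relaxation is exact. For $M=2$ and $T=n$, two natural repairs fail in the worst case. Convexifying the NACs over a bounded number of sources at a time leaves an exponential gap, and any near-linear set of scenario pairs chosen from the tree alone leaves a gap superpolynomial in $n$. We then give valid constraints, of the same order in number as those of the reduced model, that bring the integrality gap to at most 13. This guarantee holds when investments have fixed prices and serve only to reveal information, and operating decisions are box-constrained with nonnegative affine costs. On this class, even the unreduced model has a worst-case gap of at least $n/4$.

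**Keywords:** Multistage stochastic programming; endogenous uncertainty; non-anticipativity constraints; LP relaxation; integrality gap.

## 1 Introduction

In many planning problems, some data become known only after money has been spent on them. The size of an oilfield is learned by drilling, and the yield of a process by building it. Stochastic programming represents this *endogenous* uncertainty with conditional NACs, which tie the decisions in two scenarios together until an investment distinguishes them. Written for every pair of scenarios, these constraints soon dominate the model, and much effort has gone into removing them.

Goel and Grossmann (2006) showed that, for a Cartesian scenario set, it suffices to link scenarios that differ in one endogenous parameter, and to do so in one direction. Gupta and Grossmann (2011) restricted the links to consecutive realizations. Apap and Grossmann (2017) extended these reductions to composite trees, which also carry exogenous uncertainty, and obtained a minimum set of pairs. In their process network example, this removes 99.5% of the constraints. Boland et al. (2016), Hooshmand and MirHassani (2016), and Christian et al. (2019) constructed minimum sets for general scenario sets. Colvin and Maravelias (2010) replaced some conditional NACs by equalities and added others only when violated. Herrala et al. (2023) carried conditional NACs over to influence diagrams.

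The minimum sets are defined by the requirement that the integer solutions stay the same. Branch and bound, however, depends on the LP relaxation. It is well known that logically redundant constraints can tighten a relaxation (Williams, 2013). The difference between comparing neighboring scenarios and comparing all scenarios also resembles that between the sensitivity and the fractional certificate complexity of a Boolean function (Nisan, 1991; Aaronson, 2008). We know of no published bound on how much NAC reduction weakens the relaxation.

This paper has three aims: (1) to determine the loss; (2) to decide whether local cuts or a different choice of pairs can prevent it; and (3) to obtain a strong bound from a model of reduced size. Sections 2 and 3 give the notation and the models. Section 4 addresses the first aim, and section 5 the other two. Section 6 gives numerical illustrations, and the proofs are collected in the Appendix.

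## 2 Definitions and Notation

There are periods $t=1,\dots,T$ and sources $i=1,\dots,n$. Source $i$ has one parameter $\theta_i\in\Theta=\{0,\dots,M-1\}$, where $M\ge2$. The parameter is revealed during the period in which an investment in the source is made. There are no lead times.

The exogenous uncertainty is described by an arbitrary finite tree. A path in this tree is denoted by $\xi$, its history through period $t$ by $\xi_{[t]}$, and the set of these histories by $\mathcal K_t$. The composite tree has one scenario $s=(\theta,\xi)$ for each $\theta\in\Theta^n$ and each path. Scenario $s$ has probability $p^s>0$, and $S$ is the number of scenarios. We write $D(\theta,\theta')=\{i:\theta_i\ne\theta_i'\}$.

The binary variable $b^s_{i,t}$ indicates an investment in source $i$ at the start of period $t$, and

$$B^s_{i,t}=\sum_{\tau\le t}b^s_{i,\tau}.$$

The operating decisions at the end of period $t$ are scaled so that $x^s_t\in[0,1]^d$, where $d\ge1$. The decisions that may use the information of period $t$ are collected in $u^s_t=(x^s_t,b^s_{t+1})$, with $u^s_T=x^s_T$. When the exogenous path is fixed or absent, we index variables by $\theta$.

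## 3 Models

### 3.1 Multistage Formulation

To isolate the effect of the NACs, we use the following special case of the model of Apap and Grossmann (2017).

**(P)**

$$\min\ \sum_s p^s\Big(\sum_i c_iB^s_{i,T}+\sum_t q^s_t(x^s_t)\Big)\tag{1}$$

$$b^s_1=b^{s'}_1\qquad\forall\, s,s'\tag{2}$$

$$u^{(\theta,\xi)}_t=u^{(\theta,\xi')}_t\qquad\forall\, t,\ \theta,\ \xi_{[t]}=\xi'_{[t]}\tag{3}$$

$$\big\|u^{(\theta,\xi)}_t-u^{(\theta',\xi)}_t\big\|_\infty\le\sum_{i\in D(\theta,\theta')}B^{(\theta,\xi)}_{i,t}\qquad\forall\, t,\ \xi,\ \theta\ne\theta'\tag{4}$$

$$b^s_{i,t}\in\{0,1\},\quad B^s_{i,T}\le1,\quad x^s_t\in X^s_t\qquad\forall\, i,t,s\tag{5}$$

The prices $c_i$ are positive, and each $q^s_t$ is affine and nonnegative on $[0,1]^d$. Each $X^s_t$ is a face of $[0,1]^d$, so a scenario may fix some operating decisions to 0 or 1. Equations (2) and (3) are the first-period and exogenous NACs. Equation (4) is the usual big-M form of the conditional NACs, with the indistinguishability variables projected out.

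A *policy* is a solution of (2)–(5) with every $X^s_t$ replaced by $[0,1]^d$. The optimal value of (P) is $v^*$.

Since (P) is a special case, our examples of weak bounds also apply to the general model. All of them use independent sources. Our upper bounds on integrality gaps are claimed only for (P).

### 3.2 LP Relaxations

We relax $b^s_{i,t}$ to $[0,1]$ and compare three choices of pairs in Equation (4).

- The **fullspace model (F)** keeps all ordered pairs.
- The **reduced model (R)** keeps the pairs $(\theta,\theta+e_i)$, where $e_i$ is a unit vector. This is the choice of Apap and Grossmann (2017).
- The **two-sided reduced model (R2)** keeps these pairs in both orders.

The corresponding LP values satisfy $v_R\le v_{R2}\le v_F\le v^*$.

## 4 Reduction Properties and Relaxation Strength

### 4.1 First-period and Exogenous Scenario Pairs

Some of the published reductions cost nothing.

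**Property 1.** The relaxations are unchanged if Equations (2) and (3) are written only for adjacent scenarios, and Equation (4) is written in period $t$ for only one path through each history in $\mathcal K_t$.

**Proof.** Equations (2) and (3) are unconditional, so transitivity and substitution apply to fractional solutions as well. ■

This covers Properties 2a, 2b and 5 of Apap and Grossmann (2017). Any loss therefore comes from the choice of endogenous pairs.

### 4.2 Endogenous Scenario Pairs

We define the *inflation factor* of a relaxation as the smallest $\Gamma$ such that, with all $X^s_t=[0,1]^d$, each of its feasible points satisfies

$$\|u^\theta_t-u^{\theta'}_t\|_\infty\le\Gamma\sum_{i\in D(\theta,\theta')}B^\theta_{i,t}\tag{6}$$

for all $t$, $\theta$, $\theta'$ and all exogenous paths. In other words, the deleted NACs survive with their big-M constants multiplied by $\Gamma$.

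One might expect $\Gamma$ to be about the length of a chain of pairs. It is much larger, because the investments appear on both sides of Equation (4). A small investment in one scenario permits a larger one in the next scenario of the chain, which loosens the next constraint in turn.

**Proposition 1.** Let $h=n(M-1)$. For every exogenous tree, the inflation factors of (R) and (R2) are exactly

$$\Gamma_R=\frac1n\sum_{j=1}^{\min(h,T)}\binom hj\binom{T-1}{j-1}2^{T-j},\qquad \Gamma_{R2}=\frac1n\binom{T+h-1}{T}.\tag{7}$$

**Proof.** Given in section A.1.

Thus $\Gamma_R\ge2^{T-1}$, even for one source. Restoring the reversed pairs leaves a polynomial of degree $h-1$ in $T$, which is still exponential when $T$ and $n$ grow together.

### 4.3 Effect on the Bound

We use one instance repeatedly. In the *safeguard instance*, all prices equal 1, there is no exogenous uncertainty, and the only relevant operating decision is a scalar $x_T$. It costs $x_T$ in every scenario, and it must equal 1 in the critical scenario $\theta=0$.

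Upper bounds on the gap come from the following rounding property.

**Property 2.** Let all prices be equal, and let $\Gamma\ge1$. Suppose that a fractional point satisfies Equations (2) and (3) and the relaxed form of (5), and that $\|x^\theta_t-x^{\theta'}_t\|_\infty\le\Gamma\sum_{i=1}^nB^\theta_{i,t}$ for all $t$, $\theta$, $\theta'$ and all exogenous paths. Then $v^*$ is at most $2n\Gamma$ times the cost of this point.

**Proof.** Given in section A.2.

**Proposition 2.** The safeguard instance has $v_F=v^*=1$ for all probabilities, while the infimum of $v_R$ over independent source distributions is at most $1/\Gamma_R$. Conversely, every instance of (P) with equal prices has $v^*\le2n\Gamma_R\,v_R$. Both statements also hold for (R2) with $\Gamma_{R2}$.

**Proof.** Given in section A.3.

Before the reduction, the gap has no such dependence on $T$ or $M$.

**Proposition 3.** Over instances of (P) with equal prices, the supremum of $v^*/v_F$ lies between $n/4$ and $2n$, for every $M$ and $T$.

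**Proof.** Given in section A.4.

## 5 Strengthening Methods

In sections 5.1 and 5.2, we take $M=2$ and no exogenous uncertainty, so that $S=2^n$.

### 5.1 Local Convexification

The usual response to a weak big-M model is to replace its disjunctions by convex hulls. An *$r$-window* is the set of $2^r$ scenarios obtained by fixing all but $r$ sources. Let (L$_r$) be (R) together with every linear inequality that is valid for all policies and involves only the variables $b$ and $x$ of one $r$-window. Its value is $v_{L_r}$. Already (L$_1$) implies (R2) and the exact convex hull of every linked pair.

**Proposition 4.** Let $1\le r\le n$. For $T\ge n$, the safeguard instance with equally likely scenarios has $v_F=v^*=1$ and

$$v_{L_r}\le(n+1)\,e^{-n/(8r)}.$$

Conversely, for every $T$, every instance with equal prices has $v^*\le2n(r+1)^{\lceil n/r\rceil}v_{L_r}$.

**Proof.** Given in section A.5.

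Local convexification thus stops the gap from growing with the horizon, but for fixed $r$ the gap remains exponential in $n$.

### 5.2 Alternative Scenario Pairs

A second response is to choose other pairs, including distant ones. We allow any set $\mathcal P$ of pairs that, like the minimum sets in the literature, is selected from the tree without reference to prices or probabilities. Equation (4) is imposed on $\mathcal P$ in both orders and in all periods, and $v_{\mathcal P}$ is the resulting LP value.

**Proposition 5.**

(a) Let $|\mathcal P|\le2^{n+m}$ for an integer $1\le m<n$, and put $h=\lceil\frac12\log_2(n/m)\rceil$. Then the inflation factor, and the supremum of $v_F/v_{\mathcal P}$ over instances of (P), are both at least $\frac1m\binom{T+h-1}{T}$.

(b) For every $1\le q\le n$, some set of at most $q\,2^{n+\lceil n/q\rceil}$ pairs has inflation factor at most $(1+nT)^{q-1}$.

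**Proof.** Given in section A.6.

For $T=n$, any set of $S^{1+o(1)}$ pairs therefore loses a factor superpolynomial in $n$. With $S\cdot n^{O(1)}$ pairs, the loss is $n^{\Omega(\log n)}$. On the other hand, $S^{1+\varepsilon}$ pairs give a polynomial inflation factor for each fixed $\varepsilon>0$.

### 5.3 Price-based Information States

We now use the prices, and we replace pairs by states of knowledge. There are too many such states to list, so we round each set of revealed sources up to a member of a small family.

The flow equations below are the standard LP form of a dynamic program (Martin et al., 1990). Choi et al. (2004) confined the state space of such a program heuristically. Enlarging sets within geometric cost classes is a device from exponential-time approximation algorithms (Esmer et al., 2023). Our contribution is a family for which the equations give a valid relaxation with a constant gap at the size of (R).

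Divide the sources into classes $C_\ell=\{i:2^{\ell-1}<c_i\le2^\ell\}$, $\ell\in\mathbb Z$, and let $w=\lceil\log_2n\rceil+1$. For a nonempty set $A$ of sources, let $\ell(A)$ be the index of the highest class that it meets. Define $\operatorname{cl}(\emptyset)=\emptyset$ and

$$\operatorname{cl}(A)=A\cup\bigcup\big\{C_\ell:\ |A\cap C_\ell|>|C_\ell|/6\ \text{ or }\ \ell\le\ell(A)-w\big\}.\tag{8}$$

A class is thus completed when more than a sixth of it has been bought, or when it is very cheap compared with an investment already made. Let $\mathcal F$ be the family of all sets $\operatorname{cl}(A)$, and write $c(A)=\sum_{i\in A}c_i$. Put $\kappa=6$ if the prices are equal and $\kappa=13$ otherwise.

**Property 3.** The map $\operatorname{cl}$ preserves inclusion, and $c(\operatorname{cl}(A))\le\kappa\,c(A)$. There are at most $9nM^n$ pairs $(F,a)$ with $F\in\mathcal F$ and $a\in\Theta^F$. There are at most $5n^2M^n$ triples $(F,a,F')$ in which, additionally, $F\subseteq F'\in\mathcal F$.

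**Proof.** Given in section A.7.

A state in period $t\ge1$ is a triple $(k,F,a)$ with $k\in\mathcal K_t$, $F\in\mathcal F$ and $a\in\Theta^F$. It has a weight $\pi_t$ and a vector $\chi_t\in\mathbb R^d$. In period 0 there is a single state, with $F=\emptyset$ and $\pi_0=1$. The variable $\phi_t(k,F,a,F')\ge0$ is the weight with which a state of period $t-1$ enlarges $F$ to $F'$. With all sums taken over the applicable members of $\mathcal F$, we impose

$$\sum_{F'\supseteq F}\phi_t(k,F,a,F')=\pi_{t-1}(k,F,a)\tag{9}$$

$$\pi_t(k',F',a')=\sum_{F\subseteq F'}\phi_t(k,F,a'_F,F')\qquad k\text{ the parent of }k'\tag{10}$$

$$0\le\chi_t(k,F,a)\le\pi_t(k,F,a)\mathbf 1\tag{11}$$

$$x^s_t=\sum_F\chi_t(\xi_{[t]},F,\theta_F)\qquad\forall\,t,\ s=(\theta,\xi)\tag{12}$$

$$\sum_Fc(F)\,\pi_T(\xi_{[T]},F,\theta_F)\le\kappa\sum_ic_iB^s_{i,T}\qquad\forall\,s=(\theta,\xi)\tag{13}$$

Let (R+) be (R) together with Equations (9)–(13). All of the new variables are continuous.

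**Proposition 6.** Every policy extends to a solution of Equations (9)–(13). The number of new variables and constraints is at most an absolute constant times the number of NACs in (R). For every instance of (P), with any prices, horizon and exogenous tree,

$$v_{R+}\le v^*\le\kappa\,v_{R+}.$$

**Proof.** Given in section A.8.

The size statement counts variables and constraints. It does not count nonzero coefficients, and some of the new rows are dense.

## 6 Numerical Illustrations

### 6.1 Motivating Example

Consider the safeguard instance with $n=M=T=2$, where each source is low ($\theta_i=0$) with probability 0.1. Table 1 gives a feasible point of (R), with the same investments in both sources.

**Table 1.** A fractional solution of the reduced model.

| Number of low sources | Probability | $b_{i,1}$ | $b_{i,2}$ | $x_2$ | Cost |
|---|---|---|---|---|---|
| 0 | 0.81 | 0.2 | 0 | 0 | 0.4 |
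| 1 | 0.18 | 0.2 | 0.2 | 0.4 | 1.2 |
| 2 | 0.01 | 0.2 | 0.4 | 1 | 2.2 |

Its expected cost is 0.562, while $v_F=v^*=1$. The deleted NAC from the first row to the last would read $1\le0.4$. It is violated by the factor $\Gamma_R=2.5$.

### 6.2 Growth of the Inflation Factor

Table 2 evaluates Equation (7). The first two rows have the dimensions of the two process network examples of Apap and Grossmann (2017). The entries are worst cases for trees of those dimensions, not measurements on their data.

**Table 2.** Inflation factors.

| $n$ | $M$ | $T$ | $\Gamma_R$ | $\Gamma_{R2}$ |
|---|---|---|---|---|
| 2 | 2 | 2 | 2.5 | 1.5 |
| 2 | 3 | 8 | 3,224 | 82.5 |
| 5 | 2 | 10 | 20,518.4 | 200.2 |

## 7 Conclusions

The reductions based on exogenous uncertainty leave the LP relaxation intact. The reductions of endogenous pairs weaken the deleted constraints by exactly the factors in Equation (7), and the bound can fall by as much. In the worst case, neither local convexification nor another near-linear set of pairs chosen from the tree prevents a superpolynomial loss. For model (P), however, a formulation that uses the prices has a constant gap at the size of the reduced model.

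These are worst-case results, and we have not tested them computationally. The constants 6 and 13 are too large to certify near-optimality; their interest is that they do not depend on $n$, $M$ or $T$. It remains open whether a similar guarantee is possible when investments also enter the operating constraints.

## References

Aaronson, S. (2008). Quantum certificate complexity. Journal of Computer and System Sciences, 74, 313-322.

Apap, R. M. & Grossmann, I. E. (2017). Models and computational strategies for multistage stochastic programming under endogenous and exogenous uncertainties. Computers and Chemical Engineering, 103, 233-274.

Boland, N., Dumitrescu, I., Froyland, G., & Kalinowski, T. (2016). Minimum cardinality non-anticipativity constraint sets for multistage stochastic programming. Mathematical Programming, 157, 69-93.

Choi, J., Realff, M. J., & Lee, J. H. (2004). Dynamic programming in a heuristically confined state space: a stochastic resource-constrained project scheduling application. Computers and Chemical Engineering, 28, 1039-1058.

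Christian, B., Vinel, A., Zheng, Z., & Cremaschi, S. (2019). A graph theoretic approach to non-anticipativity constraint generation in multistage stochastic programs with incomplete scenario sets. arXiv:1908.01792.

Colvin, M. & Maravelias, C. T. (2010). Modeling methods and a branch and cut algorithm for pharmaceutical clinical trial planning using stochastic programming. European Journal of Operational Research, 203, 205-215.

Esmer, B. C., Kulik, A., Marx, D., Neuen, D., & Sharma, R. (2023). Approximate monotone local search for weighted problems. Proceedings of IPEC 2023.

Goel, V. & Grossmann, I. E. (2006). A class of stochastic programs with decision dependent uncertainty. Mathematical Programming, 108, 355-394.

Gupta, V. & Grossmann, I. E. (2011). Solution strategies for multistage stochastic programming with endogenous uncertainties. Computers and Chemical Engineering, 35, 2235-2247.

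Herrala, O., Ekholm, T., & Oliveira, F. (2023). Solving decision problems with endogenous uncertainty and conditional information revelation using influence diagrams. arXiv:2304.02338.

Hooshmand, F. & MirHassani, S. A. (2016). Efficient constraint reduction in multistage stochastic programming problems with endogenous uncertainty. Optimization Methods and Software, 31, 359-376.

Martin, R. K., Rardin, R. L., & Campbell, B. A. (1990). Polyhedral characterization of discrete dynamic programming. Operations Research, 38, 127-138.

Nisan, N. (1991). CREW PRAMs and decision trees. SIAM Journal on Computing, 20, 999-1007.

Williams, H. P. (2013). Model Building in Mathematical Programming. 5th Edition. Wiley.

## A Appendix

### A.1 Proof of Proposition 1

We use power series in $z$, compared coefficientwise through degree $T$. Let $\sigma=z/(1-z)$, and put

$$g=\frac1{1-\sigma}=1+\frac z{1-2z}\ \text{ for (R)},\qquad g=1+\sigma=\frac1{1-z}\ \text{ for (R2)}.$$

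Let $G_t(\ell)$ be the coefficient of $z^t$ in $g^\ell$. By the binomial theorem, each expression in Equation (7) equals $G_T(h)/n$ for the corresponding $g$. Clearly $G_t(\ell)$ is nondecreasing in $\ell$. Also, $G_t(h)$ is nondecreasing in $t$, because $(1-z)g$ equals $1+z^2/(1-2z)$ or $1$, and so $(1-z)g^h\ge0$.

*Upper bound.* Fix a feasible point, an exogenous path and a base scenario $\theta$. Let $a_i=\sum_tb^\theta_{i,t}z^{t-1}$. For any $\eta\in\Theta^n$, let

$$\delta^\eta=\sum_{t=1}^T\|u^\eta_t-u^\theta_t\|_\infty z^t.$$

Since $b_{t+1}$ is part of $u_t$ and $b_1$ is common to all scenarios,

$$\sum_tB^\eta_{i,t}z^t\le\sigma(a_i+\delta^\eta).\tag{14}$$

Consider a step from $\eta$ to $\eta'=\eta\pm e_i$. If Equation (4) is imposed on $(\eta,\eta')$, then Equation (14) and the triangle inequality give

$$a_i+\delta^{\eta'}\le(1+\sigma)(a_i+\delta^\eta).$$

If it is imposed only on $(\eta',\eta)$, they give $a_i+\delta^{\eta'}\le(a_i+\delta^\eta)+\sigma(a_i+\delta^{\eta'})$. As $\sigma$ has no constant term, repeated substitution yields

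$$a_i+\delta^{\eta'}\le(1-\sigma)^{-1}(a_i+\delta^\eta).$$

In either model, each step therefore satisfies $a_i+\delta^{\eta'}\le g\,(a_i+\delta^\eta)$.

Changing source $i$ to any other realization takes at most $M-1$ steps. With $f=g^{M-1}$, this replaces $\delta$ by at most $f\delta+(f-1)a_i$. Let $D=D(\theta,\theta')$ and $m=|D|$. Starting from $\delta^\theta=0$ and changing the sources of $D$ in the order $i_1,\dots,i_m$, we obtain

$$\delta^{\theta'}\le\sum_{j=1}^mf^{m-j}(f-1)a_{i_j}.$$

Averaging over the $m$ cyclic shifts of this order gives

$$\delta^{\theta'}\le(f-1)\frac{1+f+\dots+f^{m-1}}m\sum_{i\in D}a_i\le\frac{f^n-1}n\sum_{i\in D}a_i,$$

where the last step uses $1\le f\le f^2\le\cdots$. Since $f^n=g^h$, the coefficient of $z^t$ reads

$$\|u^{\theta'}_t-u^\theta_t\|_\infty\le\frac1n\sum_{i\in D}\sum_{\tau\le t}G_{t-\tau+1}(h)\,b^\theta_{i,\tau}\le\frac{G_T(h)}n\sum_{i\in D}B^\theta_{i,t}.$$

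*Lower bound.* Let $\epsilon=1/G_T(h)$, and give $\theta$ the level $\ell=h-\sum_i\theta_i$. At level $\ell$, set

$$b_{i,t}=\epsilon\,G_{t-1}(\ell)\ \ \text{for all } i,\qquad x_T=\epsilon\,G_T(\ell),\tag{15}$$

and set all earlier operating decisions to zero. Write $B_t(\ell)$ for the cumulative investment in each source, which is the coefficient of $z^t$ in $\epsilon\sigma g^\ell$. Equation (2) holds because $G_0(\ell)=1$. Between levels $\ell-1$ and $\ell$, the vector $u_t$ changes by

$$\Delta_t(\ell)=\epsilon\big(G_t(\ell)-G_t(\ell-1)\big)\le1.$$

For (R), we have $g^\ell-g^{\ell-1}=\sigma g^\ell$, so $\Delta_t(\ell)=B_t(\ell)$. This is Equation (4) for $(\theta,\theta+e_i)$. It also shows that $B_T(\ell)\le1$ for $\ell\ge1$, and $B_T(0)=\epsilon\le1$.

For (R2), we have $g^\ell-g^{\ell-1}=\sigma g^{\ell-1}$, so $\Delta_t(\ell)=B_t(\ell-1)\le B_t(\ell)$. Thus Equation (4) holds in both orders, and $B_T(\ell)\le1$ for $\ell<h$. At level $h$, we replace the investments by those of level $h-1$. This preserves both inequalities and enforces the remaining bound.

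In both cases, level $h$ has $x_T=1$, while level 0 has $x_T=0$ and a total investment of $n\epsilon$. Equation (6) then requires $\Gamma\ge1/(n\epsilon)=G_T(h)/n$. ■

### A.2 Proof of Property 2

For each exogenous path, define

$$\rho_t=\min\Big\{1,\ 2\Gamma\min_\theta\sum_iB^\theta_{i,t}\Big\}.$$

This is nondecreasing in $t$ and, by Equations (2) and (3), depends only on $\xi_{[t-1]}$. Draw $U$ uniformly from $(0,1)$. Invest in all sources in the first period with $\rho_t\ge U$, if there is one. Then $\theta$ is known at the end of period $t$ with probability $\rho_t$.

Fix a component of $x_t$, with fractional values $x^\theta$. Comparing each scenario with the minimizer in the definition of $\rho_t$ shows that $\max_\theta x^\theta-\min_\theta x^\theta\le\rho_t$. Let $y=\min\{\min_\theta x^\theta,\,1-\rho_t\}$. Then $0\le y\le1-\rho_t$ and $0\le x^\theta-y\le\rho_t$.

Set this component to $y/(1-\rho_t)$ if no investment has been made, and to $(x^\theta-y)/\rho_t$ otherwise. This defines a random policy whose mean operating decisions are $x$.

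A random point of the cube whose mean lies in a face lies in that face almost surely. Hence the policy is almost surely feasible for (P). Its expected operating cost equals that of the fractional point. Its expected number of investments in scenario $s$ is $n\rho_T\le2n\Gamma\sum_iB^s_{i,T}$. Since the prices are equal and all costs are nonnegative, the claim follows. ■

### A.3 Proof of Proposition 2

In the safeguard instance, Equation (4) for the pair $(\theta,0)$ gives $x^\theta_T+\sum_iB^\theta_{i,T}\ge1$. This inequality also holds at $\theta=0$, so $v_F\ge1$. Making no investment and setting $x_T=1$ everywhere costs 1. Thus $v_F=v^*=1$.

The points constructed in section A.1 have $x^0_T=1$, so they are feasible for this instance. Let each source independently take the value $M-1$ with probability tending to 1. The cost of each point tends to $n\epsilon$, which is $1/\Gamma_R$ or $1/\Gamma_{R2}$, respectively.

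The converse bounds follow from Proposition 1 and Property 2. ■

### A.4 Proof of Proposition 3

The upper bound is Property 2 with $\Gamma=1$.

For the lower bound, take unit prices and no operating cost. Let $a=\lceil n/2\rceil$, and let $|\theta|$ be the number of nonzero components of $\theta$. Require $x_T=0$ at $\theta=0$, and $x_T=1$ whenever $|\theta|\ge a$.

Set $b_{i,1}=1/a$ and $x^\theta_T=\min\{1,|\theta|/a\}$, with all other variables zero. This point is feasible for (F) and costs $n/a\le2$.

A feasible policy cannot leave $a$ sources unrevealed in scenario 0, since that scenario would then be indistinguishable from one that requires $x_T=1$. It therefore makes at least $n-a+1\ge n/2$ investments there. Letting the probability of scenario 0 tend to 1 completes the proof. ■

### A.5 Proof of Proposition 4

*A fractional point.* Let $L=\{i:\theta_i=0\}$ be the set of low sources. Put $\lambda=1/(3r)$ and $\epsilon=\frac12(1+\lambda)^{r-n}$, and define

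$$b^\theta_{j,t}=\epsilon\lambda^{t-1}\binom{|L\setminus\{j\}|}{t-1},\qquad x^\theta_T=(1+\lambda)^{|L|-n},\tag{16}$$

with all earlier operating decisions zero. Then $x^0_T=1$. Moreover, $B^\theta_{j,T}\le\epsilon(1+\lambda)^{|L|}\le x^\theta_T$, because $(1+\lambda)^r\le e^{1/3}<2$. With equally likely scenarios, the cost is at most

$$(n+1)\,\mathbb E[x^\theta_T]=(n+1)\Big(1-\frac1{6r+2}\Big)^n\le(n+1)e^{-n/(8r)}.$$

It remains to show that, on each $r$-window, this point is the mean of a random policy. It then satisfies all inequalities of (L$_r$), including those of (R).

*A random policy for a window.* Let $W$ be the set of $r$ sources that vary in the window. Let $m=|L\setminus W|$, and for $j\notin W$ let $m_j=|L\setminus(W\cup\{j\})|$. These numbers are constant on the window, and the policy uses them as fixed data. Put $\alpha_\tau(m)=\epsilon\lambda^{\tau-1}\binom m{\tau-1}$, so that

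$$2\sum_\tau\alpha_\tau(m)=(1+\lambda)^{m+r-n}\le1.$$

With probability $2\alpha_\tau(m)$, the policy starts in period $\tau$. With the remaining probability, it sets all variables to zero. After a start in period $\tau$, it proceeds as follows.

1. In period $\tau$, it invests in a uniformly random subset $A$ of $W$. It thereby learns $a=|A\cap L|$.
2. For each $j\in W\setminus A$, it invests in period $\tau+\ell$ with probability $(2\lambda)^\ell\binom a\ell$, for $\ell\ge1$.
3. For each $j\notin W$, it invests in period $\tau+\ell$ with probability $\frac{\alpha_\tau(m_j)}{2\alpha_\tau(m)}(2\lambda)^\ell\binom a\ell$, for $\ell\ge0$.
4. It sets $x_T=\big(\frac{1-\lambda}{1+\lambda}\big)^{|A\setminus L|}$.

For a given $j$, the choices of $\ell$ are mutually exclusive. Their probabilities sum to at most 1, because $(1+2\lambda)^r\le e^{2/3}<2$ and $\alpha_\tau(m_j)\le\alpha_\tau(m)$. The probability for $\ell=0$ does not involve $a$, so no information is used early. All investments occur by period $n\le T$. Indeed, in step 2 we have $\tau\le n-r+1$ and $\ell\le r-1$, and in step 3 we have $\tau\le m_j+1\le n-r$ and $\ell\le r$.

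*Its mean.* We have $\mathbb E\big[2^\ell\binom a\ell\big]=\binom{|W\cap L|}\ell$. Conditional on $j\notin A$, the same holds with $j$ removed from $W\cap L$. The probability of investing in $j$ in period $t$ is therefore

$$\sum_{\tau\le t}\alpha_\tau(m)\lambda^{t-\tau}\binom{|(W\cap L)\setminus\{j\}|}{t-\tau}\quad\text{if }j\in W,$$

$$\sum_{\tau\le t}\alpha_\tau(m_j)\lambda^{t-\tau}\binom{|W\cap L|}{t-\tau}\quad\text{if }j\notin W.$$

In the first sum, the term $\tau=t$ comes from step 1. By Vandermonde's identity, both sums equal $b^\theta_{j,t}$ in Equation (16).

In step 4, each source of $W\setminus L$ contributes an independent factor with mean $1/(1+\lambda)$. The mean of $x_T$ is thus $(1+\lambda)^{m+r-n-|W\setminus L|}=(1+\lambda)^{|L|-n}$, as required.

*The converse.* Let $|D(\theta,\theta')|\le r$. In any policy, $\|x^\theta_t-x^{\theta'}_t\|_\infty$ and $|B^\theta_{j,t}-B^{\theta'}_{j,t}|$ are at most $\sum_{i\in D(\theta,\theta')}B^\theta_{i,t}$, since both vanish when this sum is zero. These inequalities therefore hold in (L$_r$).

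Let $\beta^\theta=\max_jB^\theta_{j,t}$. A step from $\theta$ that changes at most $r$ sources changes $x_t$ by at most $r\beta^\theta$, and it multiplies $\beta$ by at most $r+1$. Any scenario $\theta'$ is reached in at most $\lceil n/r\rceil$ such steps. Summing the geometric series gives

$$\|x^\theta_t-x^{\theta'}_t\|_\infty\le(r+1)^{\lceil n/r\rceil}\beta^\theta,$$

and Property 2 applies. ■

### A.6 Proof of Proposition 5

(a) Choose an $m$-window uniformly at random. A pair that differs in $e$ sources lies in it with probability

$$2^{m-n}\binom me\Big/\binom ne\le2^{m-n}(m/n)^e.$$

Let $e_0=2m/\log_2(n/m)$. The expected number of pairs of $\mathcal P$ in the window with $e>e_0$ is less than $2^{2m}(m/n)^{e_0}=1$. Hence some window contains no such pair. Let $W$ be its set of varying sources, and let $\theta^\circ$ and $\theta^*$ be two of its scenarios that differ on all of $W$. A chain of pairs that joins them inside the window has at least $\lceil m/e_0\rceil=h$ links.

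Inside the window, define the level of a scenario as the smaller of $h$ and the length of a shortest chain from $\theta^\circ$ to it within the window. The length is infinite if there is no chain. Outside the window, let the level be 0.

For $x_T$ and the sources in $W$, use the (R2) point of section A.1 with the present value of $h$, so that $\epsilon=1/\binom{T+h-1}T$. Invest fully in all other sources in period 1. For a pair that differs outside $W$, the right-hand side of Equation (4) is at least 1. Any other pair of $\mathcal P$ differs in a source of $W$ and joins equal or consecutive levels, so it satisfies Equation (4) by section A.1.

The point is thus feasible. It has $x_T=1$ at $\theta^*$, while $\theta^\circ$ has $x_T=0$ and $\sum_{i\in W}B_{i,T}=m\epsilon$. The inflation factor is therefore at least $1/(m\epsilon)$.

Now modify the safeguard instance by making $\theta^*$ critical. Let the prices outside $W$ tend to 0, and let the probability of $\theta^\circ$ tend to 1. The cost of the point tends to $m\epsilon$. In (F), Equation (4) for $(\theta^\circ,\theta^*)$ forces a cost of at least 1 in scenario $\theta^\circ$. This proves the bound on $v_F/v_{\mathcal P}$.

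(b) Divide the sources into $q$ blocks of size at most $\lceil n/q\rceil$, and link all pairs that differ within one block only. Move from $\theta$ to $\theta'$ one block at a time. By Equation (14), a step that changes the set $E$ of sources replaces $\delta$ by at most $(1+n\sigma)\delta+\sigma\sum_{i\in E}a_i$. Hence

$$\delta^{\theta'}\le(1+n\sigma)^{q-1}\sum_{i\in D(\theta,\theta')}\sigma a_i.$$

The coefficients of $\sigma a_i$ are the numbers $B^\theta_{i,t}$, which are nondecreasing in $t$. The coefficients of $(1+n\sigma)^{q-1}$ through degree $T$ sum to at most $(1+nT)^{q-1}$. This gives Equation (6). ■

### A.7 Proof of Property 3

Both conditions in Equation (8) persist when $A$ grows, so $\operatorname{cl}$ preserves inclusion.

A class $C$ that is completed by the first condition has $c(C)\le12\,c(A\cap C)$, since its prices differ by less than a factor of 2. The sources covered by the second condition cost at most $n2^{\ell(A)-w}\le2^{\ell(A)-1}<c(A)$ in total. Thus $c(\operatorname{cl}(A))\le13\,c(A)$. With equal prices there is only one class, and the factor is 6.

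Every member of $\mathcal F$ contains either all of a class or at most a sixth of it. For a class $C$ of size $m\ge1$, a triple $(F,a,F')$ therefore has at most

$$M^m+\sum_{j\le m/6}\binom mj\big(M^j+(M+1)^j\big)\tag{17}$$

possible restrictions to $C$. The three terms count the cases in which $F$ contains $C$, only $F'$ contains $C$, and neither contains $C$.

We claim that the sum in Equation (17) is at most $M^m$. After division by $M^m$, each of its terms decreases in $M$, so it suffices to take $M=2$. For $m\le5$ the sum is 2. For $6\le m\le11$ it is $2+5m<64$. For $m\ge12$ it is at most

$$2\sum_{j=0}^m\binom mj3^j\,15^{m/6-j}=2\Big(\frac65\cdot15^{1/6}\Big)^m<2\,(1.885)^m<2^m.$$

This proves the claim, so Equation (17) is at most $2M^m$.

Now fix $\ell(F)=\ell$, and consider a class of size $m$.

- If its index is at most $\ell-w$, it lies in $F$ and contributes a factor $M^m$.
- If its index exceeds $\ell$, it misses $F$ and contributes at most $2^m\le M^m$.
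- Each of the $w$ remaining classes contributes at most $2M^m$.

This gives at most $2^wM^n\le4nM^n$ triples. There are at most $n$ values of $\ell$, and $F=\emptyset$ adds at most $2^n$ triples. The total is at most $5n^2M^n$.

For pairs $(F,a)$, the classes above $\ell$ contribute a factor of 1. If they contain $e$ sources in total, there are at most $4nM^{n-e}$ pairs. Different values of $\ell(F)$ give different values of $e$, so the total is at most $8nM^n+1\le9nM^n$. ■

### A.8 Proof of Proposition 6

*Validity.* Take a policy. Let $A^s_t$ be the set of sources revealed through period $t$ in scenario $s$, and let $F^s_t=\operatorname{cl}(A^s_t)$. By Property 3, these sets increase with $t$.

Suppose that $s'$ has the same exogenous history as $s$ through period $t$ and agrees with it on $F^s_t\supseteq A^s_t$. By Equations (2)–(4), the two scenarios have the same $x_t$ and the same investments through period $t+1$. Hence they have the same $F_t$ and, if $t<T$, the same $F_{t+1}$.

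It follows that, among the scenarios with $\xi_{[t]}=k$ and $\theta_F=a$, either all or none have $F^s_t=F$. In the first case, set $\pi_t(k,F,a)=1$, let $\chi_t(k,F,a)$ be their common $x_t$, and set $\phi_{t+1}(k,F,a,F')=1$ for their common next set $F'$. Set all other new variables to zero.

Equations (9) and (11) are immediate. For any scenario $s$ consistent with $(k',a')$, both sides of Equation (10) indicate whether $F^s_t=F'$. In Equations (12) and (13), only the term for the current set of scenario $s$ can be nonzero. This gives Equation (12), and Equation (13) becomes $c(\operatorname{cl}(A^s_T))\le\kappa\,c(A^s_T)$. Thus the policy extends, and $v_{R+}\le v^*$.

*Size.* For each history in $\mathcal K_t$, model (R) has $n(M-1)M^{n-1}\ge nM^n/2$ pairs. Each pair constrains $d$ operating variables and, if $t<T$, $n$ investment variables. By Property 3, the same history carries $O(ndM^n)$ new variables and constraints, and $O(n^2M^n)$ more for $\phi_{t+1}$ if $t<T$. Period 0 adds at most $2^n$ variables and one equation.

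*Gap.* Take a feasible point of (R+), and define a random policy as follows. In a state $(k,F,a)$ of period $t-1$, choose $F'$ with probability $\phi_t(k,F,a,F')/\pi_{t-1}(k,F,a)$, independently of all other states, and invest in $F'\setminus F$. In a state of period $t$, set $x_t=\chi_t/\pi_t$. In states of weight zero, make no further investment and set $x_t=0$. Equations (9) and (11) make these choices well defined, and they use only revealed information.

Fix $s=(\theta,\xi)$. By Equation (10) and induction on $t$, the revealed set after period $t$ equals $F$ with probability $\pi_t(\xi_{[t]},F,\theta_F)$. By Equation (12), the mean operating decision is $x^s_t$. As in section A.2, the policy is almost surely feasible for (P) and has the same expected operating cost as the fractional point. By Equation (13), its expected investment cost in scenario $s$ is at most $\kappa\sum_ic_iB^s_{i,T}$. Since all costs are nonnegative, $v^*\le\kappa\,v_{R+}$. ■
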